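# Kneser's bound and the dimension of the crystallographic phase retrieval problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The crystallographic phase retrieval problem asks for a sparse signal on a finite abelian group of order $N$, given its periodic auto-correlation. The information in the data is usually estimated by counting the non-zero entries of the auto-correlation. We ask how many of these entries are algebraically independent when the signal has a prescribed support $S$. The answer is given by the quantity $\kappa(S)=\min_H(2|S+H|-|H|)$ from Kneser's addition theorem, where $H$ runs over all subgroups. For complex signals the number is $\kappa(S)$ on every group, and the argument gives a short proof of Kneser's theorem. For real signals it is $\lfloor\kappa(S)/2\rfloor+1$ whenever $4\nmid N$. On such groups, a generic real signal with support $S$ is therefore determined up to finitely many choices if and only if $|S+H|\ge |S|+|H|/2-1$ for all $H$. Otherwise, its continuous ambiguities all come from all-pass filters supported on one subgroup. On the remaining cyclic groups we determine the number to within one, and on arbitrary groups we give a sufficient condition for finiteness that reaches $|S|=N/2+1$.

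## 1. Introduction

### 1.1. Problem formulation

Let $A$ be a finite abelian group of order $N$, such as $\mathbb Z_N$ or a periodic grid, and let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. In crystallographic phase retrieval one observes the periodic auto-correlation

$$a_x[j]=\sum_{s\in A}x[s]\,\overline{x[s+j]},\qquad j\in A,$$

of a $K$-sparse signal $x\in\mathbb K^A$, and seeks $x$. An invertible linear map takes $a_x$ to the Fourier intensities $|\hat x|^2$, so either can serve as the data.

Fix a non-empty set $S\subset A$ of size $K$, and let $L_S$ be the space of signals supported in $S$. We study the real dimension

$$\rho_{\mathbb K}(S)=\dim\{a_x: x\in L_S\},$$

which is the maximal rank of the differential of $x\mapsto a_x$ on $L_S$. It counts the independent equations that the data provide. The solutions in $L_S$ for a generic signal form a manifold of dimension $\dim_{\mathbb R}L_S-\rho_{\mathbb K}(S)$.

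Bendory and Edidin [4] base their uniqueness conjectures on a parameter count. They compare $K$ with the number of non-zero entries of $a_x$, that is, with the number of elements of the difference set $S-S$ up to sign. This number is only an upper bound for $\rho_{\mathbb R}(S)$. Our question is: *what is $\rho_{\mathbb K}(S)$, for an arbitrary support $S$?*

### 1.2. Nearly periodic supports

Suppose that the atomic sites of a crystal repeat on a finer lattice than the crystal itself. Then $S$ is a union of cosets of a subgroup $H$. The group of *all-pass filters on $H$*,

$$G_H=\{g\in L_H:\ |\hat g|\equiv1\},$$

acts on $L_S$ by convolution and does not change the data. If a few sites are left vacant, each vacancy puts one condition on $g$. A continuous ambiguity therefore survives as long as there are fewer than $\dim G_H$ vacancies. Counting the elements of $S-S$ need not detect this (Example 4.4). We will show that, for a large class of groups, generic signals have no other continuous ambiguity.

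### 1.3. Notation

The character group $\hat A$ is written additively, and $\hat x(\chi)=\sum_s x[s]\overline{\chi(s)}$. A character is *real* if $2\chi=0$, and a set $\Omega\subset\hat A$ is *symmetric* if $\Omega=-\Omega$. For a subgroup $H\le A$, the annihilator $H^\perp\le\hat A$ has index $|H|$. We write $t(H)$ for the number of $h\in H$ with $2h=0$. A property holds for *generic* $x$ if it holds on a non-empty Zariski open set.

The *Kneser number* of $S$ is

$$\kappa(S)=\min_{H\le A}\big(2|S+H|-|H|\big).$$

A subgroup attaining the minimum is called *optimal*. The choices $H=0$ and $H=A$ give $\kappa(S)\le\min(2K-1,N)$.

## 2. Contribution and perspective

Our first result characterizes the supports for which the real problem generically has finitely many solutions.

**Theorem 2.1.** *Let $\mathbb K=\mathbb R$ and suppose that $4\nmid N$. The following are equivalent.*

1. *A generic $x\in L_S$ shares its auto-correlation with only finitely many $K$-sparse signals.*
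2. *The differential of $x\mapsto a_x$ is injective on $L_S$ at a generic $x\in L_S$.*
3. *Every subgroup $H\le A$ satisfies*

$$|S+H|\ \ge\ |S|+\tfrac12|H|-1. \tag{2.1}$$

For $H=A$, inequality (2.1) reads $K\le N/2+1$, which is the necessary condition of [4]. Thus one such condition for each subgroup is also sufficient. On $\mathbb Z_N$, the test needs only the number of residues of $S$ modulo each divisor of $N$.

Theorem 2.1 follows from the main result of this paper.

**Theorem 2.2.** *Let $S\subset A$ be non-empty.*

1. *For every group $A$, we have $\rho_{\mathbb C}(S)=\kappa(S)$.*
2. *If $4\nmid N$, then $\rho_{\mathbb R}(S)=\lfloor\kappa(S)/2\rfloor+1$.*
3. *If $A=\mathbb Z_N$ with $N$ arbitrary, then $\lceil\kappa(S)/2\rceil\le\rho_{\mathbb R}(S)\le\lfloor\kappa(S)/2\rfloor+1$. The upper bound is attained if some optimal subgroup has odd order or odd index.*

*Moreover, let $H$ be optimal and let $x\in L_S$ be generic. In cases 1 and 2, and in case 3 when the upper bound is attained, the set $\{y\in L_S:a_y=a_x\}$ is contained in finitely many $G_H$-orbits.*

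A somewhat stronger hypothesis than (2.1) is sufficient on every group.

**Theorem 2.3.** *Let $A$ be arbitrary, $\mathbb K=\mathbb R$, and $K\le N/2+1$. Suppose that*

$$|S+H|\ge|S|+|H|-1\quad\text{for every proper subgroup } H. \tag{2.2}$$

*Then statements 1 and 2 of Theorem 2.1 hold. If $A$ is generated by $d$ elements, a uniformly random $K$-element subset satisfies (2.2) with probability at least $1-5N^d(0.95)^K$.*

Three matters are not settled here.

- **Cyclic groups of order divisible by four.** Theorem 2.2 leaves two possible values for $\rho_{\mathbb R}(S)$ when every optimal subgroup has even order and even index. We expect the larger value, but have not proved it. On these groups (2.1) is necessary for finiteness, and its strict form is sufficient.
- **Non-cyclic groups of order divisible by four.** Here the filters $G_H$ do not explain all ambiguities of real signals (Example 6.1), and we have no exact formula.
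- **Uniqueness.** We determine the dimension of the solution set. When it is finite, we do not count its points.

## 3. Prior art

Bendory and Edidin [4] conjectured generic uniqueness, up to sign, shift and reflection, whenever $S-S$ has more than $K$ elements up to sign. They checked small cases by computer algebra. Related parameter counts appear in crystallography as the constraint ratio [8, 15]. Edidin and Suresh [7] proved uniqueness up to sparsity about $N/2$ for signals that are sparse in a generic basis, a setting that excludes the standard basis.

For the standard basis, the closest results concern local stability. Barnett, Epstein, Greengard and Magland [3] relate it to transversality between $L_S$ and the torus of signals with the given Fourier magnitude. Ghosh and Rigollet [9] treat collision-free supports and random symmetric signals. Zhang and Zhang [19] show that statement 2 of Theorem 2.1 is equivalent to generic local Lipschitz stability. They prove that it holds with high probability for random supports of size up to $O(N^{1-\varepsilon})$, and their experiments suggest that it persists to about $N/2$. Theorem 2.3 confirms this on grids of any fixed dimension. When $4\nmid N$, Theorem 2.1 decides it for each individual support.

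Our tools come from rigidity theory. Bernstein [5] described the algebraic dependencies among the coordinates of a Hadamard product of two linear spaces. Antolini, Dewar and Tanigawa [1] derived his theorem from the Dilworth truncation method of Lovász and Yemini [13]. The complex case of Theorem 2.2 is a short consequence of Bernstein's theorem and translation invariance, although we have not found it stated. For real signals, the two factors of $\hat x(\chi)\hat x(-\chi)$ depend on the same variables, and that theorem does not apply. We compare products of linear forms with their quotients instead. This parallels the comparison of frameworks with direction networks that Malestein and Theran [14] use for reflection symmetry.

Kneser's theorem [12] has linear analogues for field extensions [2, 11] and for codes [16]. These bound the linear span of a set of products, whereas we compute the dimension of the set itself. Tao [18] used ranks of Fourier submatrices to prove the Cauchy–Davenport inequality. Our use of submodularity in Section 5.1 follows the spirit of Hamidoune's isoperimetric method [10].

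## 4. The dimension for generic signals

### 4.1. Preliminaries

#### 4.1.1. Generic solution sets

In the next lemma, $\mathbb K$ is fixed and omitted from the notation.

**Lemma 4.1.** *Let $T\subset A$ satisfy $\rho(T)\le\rho(S)$. For generic $x\in L_S$, the set $\{y\in L_T:a_y=a_x\}$ is either empty or a compact manifold of dimension $\dim_{\mathbb R}L_T-\rho(S)$.*

*Proof.* Let $\Sigma$ be the set of values $a_y$ at the points $y\in L_T$ where the differential on $L_T$ has rank less than $\rho(S)$. By semi-algebraic stratification [6], $\Sigma$ and its Zariski closure $\overline\Sigma$ have dimension less than $\rho(S)$. Hence $a_x\notin\overline\Sigma$ for generic $x\in L_S$.

At every solution $y$ the rank then equals $\rho(S)$. It is maximal there, so it is constant near $y$, and the constant rank theorem applies. Compactness follows from $a_y[0]=\|y\|^2$. ∎

#### 4.1.2. Ranks of Fourier submatrices

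For $\Omega\subset\hat A$, let $r_S(\Omega)$, or simply $r(\Omega)$, be the rank of the matrix $(\chi(s))_{\chi\in\Omega,\,s\in S}$. This function is submodular:

$$r(\Omega\cup\Omega')+r(\Omega\cap\Omega')\le r(\Omega)+r(\Omega').$$

It also satisfies

$$r_S(\Omega+\psi)=r_S(-\Omega)=r_{-S}(\Omega)=r_S(\Omega),\qquad r_S(H^\perp)=\frac{|S+H|}{|H|}. \tag{4.1}$$

Indeed, translating $\Omega$ rescales the columns, and negating $\Omega$ or $S$ conjugates the matrix. For $\Omega=H^\perp$, two columns are equal if their indices agree modulo $H$, and are orthogonal otherwise.

#### 4.1.3. Products of linear forms

We use basic matroid terminology [17]. A *circuit* is a minimal dependent set. A non-empty set $I$ is *connected* if any two of its elements lie in a circuit contained in $I$. The maximal connected sets are the *components*. They partition the ground set, and their ranks add up to the rank of the matroid.

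Let $\ell_i,m_i$, $i\in J$, be finitely many non-zero linear forms on a complex vector space $V$. The *matroid of the products* $\ell_im_i$ is the linear matroid of their differentials at a generic point of $V$. Its independent sets are the algebraically independent sets of products. For $I\subset J$, put

$$d(I)=\dim\operatorname{span}\{\ell_i,m_i:i\in I\}.$$

**Proposition 4.2.** *Every connected set $I$ in this matroid has rank at least $d(I)-1$. If $\ell_i$ and $m_i$ are proportional for some $i\in I$, then its rank equals $d(I)$.*

The proof is given in Appendix A.

### 4.2. Impossibility results

The Fourier transform on $H$ identifies $G_H$ with $(S^1)^{|H|}$ when $\mathbb K=\mathbb C$. When $\mathbb K=\mathbb R$, it identifies $G_H$ with $\{\pm1\}^{t(H)}\times(S^1)^{(|H|-t(H))/2}$.

**Proposition 4.3.** *For every subgroup $H$,*

$$\rho_{\mathbb K}(S)\le\rho_{\mathbb K}(S+H)\le\dim_{\mathbb R}L_{S+H}-\dim G_H. \tag{4.2}$$

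*In particular, $\rho_{\mathbb R}(S)\le\lfloor\kappa(S)/2\rfloor+1$ if $A$ is cyclic or $4\nmid N$.*

*Proof.* The first inequality holds because $L_S\subset L_{S+H}$. The group $G_H$ acts on $L_{S+H}$ and preserves the auto-correlation. The action is free on the generic set where $\hat y$ has no zeros. There the kernel of the differential has dimension at least $\dim G_H$, which proves (4.2).

For $\mathbb K=\mathbb R$ and optimal $H$, the right side of (4.2) is $(\kappa(S)+t(H))/2$. If $A$ is cyclic or $4\nmid N$, then $t(H)$ is $1$ or $2$ according as $|H|$ is odd or even. Since $\kappa(S)\equiv|H|\pmod 2$, the right side equals $\lfloor\kappa(S)/2\rfloor+1$. ∎

**Example 4.4.** Let $S\subset\mathbb Z_{35}$ consist of the $14$ non-zero elements congruent to $0$, $1$ or $3$ modulo $7$. It has no non-zero period, and $S-S=\mathbb Z_{35}$. A generic real signal therefore gives $18$ non-trivial equations in $14$ unknowns.

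For the subgroup $H$ of order $5$, however, $|S+H|=15$ and $\dim G_H=2$. Thus $\rho_{\mathbb R}(S)\le13$. Theorem 2.2 gives equality, so the generic solution set in $L_S$ is a curve. In particular, the uniqueness conjecture of [4] needs an additional hypothesis for composite $N$.

### 4.3. Complex signals

It is convenient to allow two different supports.

**Theorem 4.5.** *Let $S,T\subset A$ be non-empty. The Zariski closure $X_{S,T}$ of $\{x*y: x\in\mathbb C^S,\ y\in\mathbb C^T\}$ has dimension*

$$\min_{H\le A}\big(|S+H|+|T+H|-|H|\big).$$

*Proof.* Consider the matroid on $\hat A$ of the products $\hat x(\chi)\hat y(\chi)$ on $V=\mathbb C^S\oplus\mathbb C^T$. Let $\mu$ be its rank function, so that $\dim X_{S,T}=\mu(\hat A)$. Here $d(\Omega)=r_S(\Omega)+r_T(\Omega)$. The products do not change under $(x,y)\mapsto(cx,c^{-1}y)$. Hence

$$\mu(\Omega)\le r_S(\Omega)+r_T(\Omega)-1\qquad\text{for }\Omega\neq\emptyset, \tag{4.3}$$

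and by Proposition 4.2 equality holds when $\Omega$ is a component. Summing (4.3) over the $|H|$ cosets of $H^\perp$ and using (4.1), we get

$$\mu(\hat A)\le|S+H|+|T+H|-|H|\qquad\text{for every }H. \tag{4.4}$$

Multiplying $x$ and $y$ entry-wise by a character is an automorphism of $V$ that translates the frequencies. The matroid is therefore translation invariant, and so is its partition into components. A translation invariant partition of $\hat A$ consists of the cosets of a subgroup, which we write as $H^\perp$. For this $H$, equality holds in (4.4). ∎

*Proof of Theorem 2.2(1).* Take $T=-S$ and put $\tilde x[s]=\overline{x[-s]}$. The map $x\mapsto(x,\tilde x)$ identifies $\mathbb C^S$ with a real form of $V$, and on it the products become $|\hat x(\chi)|^2$. The maximal rank of a Jacobian does not change under complexification. Hence $\rho_{\mathbb C}(S)=\dim X_{S,-S}=\kappa(S)$. ∎

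**Remark 4.6.** Theorem 4.5 implies Kneser's theorem for finite abelian groups. Let $H$ attain the minimum. By (4.4), the irreducible varieties $X_{S,T}\subset X_{S+H,T+H}$ have the same dimension, so they coincide. Comparing the supports of their generic points gives $S+T=S+T+H$.

If $S+T$ has trivial stabilizer, then $H=0$ and $|S+T|\ge\dim X_{S,T}=|S|+|T|-1$. In general, passing to the quotient by the stabilizer $H_0$ of $S+T$ gives $|S+T|\ge|S+H_0|+|T+H_0|-|H_0|$.

From now on, $M_{\mathbb C}$ denotes the matroid in the proof of Theorem 4.5 with $T=-S$, and $\mu$ denotes its rank function. It is translation invariant, and $\mu(\hat A)=\kappa(S)$. For a subgroup $\Gamma\le\hat A$ and a non-empty set $\Omega\subset\Gamma$, we have

$$2r(\Omega)-1\ \ge\ \mu(\Omega)\ \ge\ \frac{\mu(\Gamma)}{|\Gamma|}\,|\Omega|. \tag{4.5}$$

The first inequality is (4.3). For the second, take a maximal independent set $B\subset\Gamma$. Its translates by elements of $\Gamma$ are independent, and on average they meet $\Omega$ in $|B||\Omega|/|\Gamma|$ points.

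### 4.4. Real signals on cyclic groups

For any group $A$, let $M_{\mathbb R}$ be the matroid of the products $\hat x(\chi)\hat x(-\chi)$ on $V=\mathbb C^S$. Its elements are the classes $\{\chi,-\chi\}$, and its rank is $\rho_{\mathbb R}(S)$. If a set $I$ of classes has union $\Omega$, then $d(I)=r(\Omega)$. For a real character the two factors coincide, so the second assertion of Proposition 4.2 applies.

**Lemma 4.7.** *Let $W\subset\hat A$ be symmetric and independent in $M_{\mathbb C}$, with at most two real characters. Then the classes contained in $W$ are independent in $M_{\mathbb R}$.*

*Proof.* Suppose that they include a circuit $I$. Let $\Omega\subset W$ be its union, and let $e\le2$ be the number of real characters in $\Omega$. By (4.5),

$$2|I|-e=|\Omega|=\mu(\Omega)\le2r(\Omega)-1.$$

If $e=0$, this gives $r(\Omega)\ge|I|+1$. If $e$ is $1$ or $2$, it gives $r(\Omega)\ge|I|$. Since $I$ has rank $|I|-1$, both conclusions contradict Proposition 4.2. ∎

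*Proof of Theorem 2.2(3).* The upper bound is in Proposition 4.3.

In a translation invariant matroid of rank $k$ on a cyclic group, any $k$ consecutive elements are independent. To see this, suppose that $j$ lies in the span of $0,\dots,j-1$. By translation and induction, so do $j+1,j+2,\dots$, and hence $j\ge k$.

Write $\kappa=\kappa(S)$ and identify $\hat A$ with $\mathbb Z_N$. The set $W=\{j:|j|<\kappa/2\}$ consists of at most $\kappa$ consecutive frequencies, so it is independent in $M_{\mathbb C}$. By Lemma 4.7, the $\lceil\kappa/2\rceil$ lowest Fourier intensities are algebraically independent. This proves the lower bound. If an optimal subgroup has odd order, then $\kappa$ is odd and the two bounds agree.

Finally, let $H$ be optimal, of even order and odd index. Then $C=H^\perp$ has odd order, and $\mu(\hat A)=|H|(2r(C)-1)$. Each of the $|H|$ cosets of $C$ has rank at most $2r(C)-1$. Hence each has exactly this rank, and $M_{\mathbb C}$ is the direct sum of its restrictions to the cosets.

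Applying the observation on consecutive elements to the cyclic group $C$, we find a symmetric independent set $B\subset C$ of size $2r(C)-1$. The only symmetric cosets of $C$ are $C$ and $N/2+C$, so we can choose a symmetric set $R$ of coset representatives containing $0$ and $N/2$. The set $R+B$ is symmetric and independent. It has $\kappa$ elements, two of which are real. Lemma 4.7 gives $\rho_{\mathbb R}(S)\ge\kappa/2+1$. ∎

## 5. Group-theoretic considerations

A non-cyclic group has no interval of consecutive frequencies to work with. We will instead bound the contribution of each component of $M_{\mathbb R}$. Proposition 4.2 may lose one dimension per component, while (4.5) gains only one half per component over the average. The next lemma recovers the other half, except where a subgroup is responsible.

### 5.1. Sets of small rank

**Lemma 5.1.** *Let $\Gamma\le\hat A$ and $\alpha\in\mathbb R$, and put $\delta(\Omega)=r(\Omega)-\alpha|\Omega|$. Assume that $\delta(\Omega)\ge\frac12$ for all non-empty $\Omega\subset\Gamma$. If $\Omega\subset\Gamma$ has $\delta(\Omega)<1$ and $\chi,\chi'\in\Omega$, then there is a subgroup $C\le\Gamma$ with $\chi-\chi'\in C$ and $\delta(C)<1$.*

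*Proof.* The function $\delta$ is submodular, and it is invariant under the maps $\xi\mapsto\psi\pm\xi$ for $\psi\in\Gamma$.

Given a non-empty $X\subset\Gamma$, consider the supersets of $X$ in $\Gamma$ that minimize $\delta$. By submodularity, the union of two of them is another. Let $\operatorname{cl}X$ be the largest. This operation commutes with the maps above, and

$$X\subset\operatorname{cl}Y\ \Longrightarrow\ \operatorname{cl}X\subset\operatorname{cl}Y. \tag{5.1}$$

Indeed, $\operatorname{cl}X\cap\operatorname{cl}Y$ contains $X$, so its value is at least $\delta(\operatorname{cl}X)$. Submodularity then gives $\delta(\operatorname{cl}X\cup\operatorname{cl}Y)\le\delta(\operatorname{cl}Y)$, and the maximality of $\operatorname{cl}Y$ proves (5.1).

Since $\Omega-\chi'$ contains $\{0,\chi-\chi'\}$, it suffices to prove the following claim: *if $Q=\operatorname{cl}\{0,\gamma\}$ and $\delta(Q)<1$, then $Q$ is a subgroup.* We use induction on $|Q|$. Note that $Q=\gamma-Q$.

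Let $P$ be the stabilizer of $Q$ under translation. If $\psi$ and $\psi+\gamma$ lie in $Q$, then $Q+\psi=\operatorname{cl}\{\psi,\psi+\gamma\}\subset Q$ by (5.1), so $\psi\in P$. The converse holds because $0,\gamma\in Q$. Thus

$$P=Q\cap(Q-\gamma). \tag{5.2}$$

By (5.1) it follows that $\operatorname{cl}P=P$, and so $\delta(P)\le\delta(Q)<1$.

Now take $\psi\in Q$. The set $\operatorname{cl}\{0,\psi\}$ lies in $Q$, and its value is at most $\delta(Q)$. There are two cases.

- If it equals $Q$, then $\psi-Q=Q=\gamma-Q$, so $\psi\in\gamma+P$.
- If it is smaller, then it is a subgroup by induction, so $-\psi\in Q$. Hence $\gamma+\psi\in\gamma-Q=Q$, and $\psi\in P$ by (5.2).

Therefore $Q=P\cup(\gamma+P)$.

Suppose that $\gamma\notin P$. Then $|Q|=2|P|$, so $2\delta(P)-\delta(Q)=2r(P)-r(Q)$ is an integer. It is positive, because $\delta(P)\ge\frac12$ and $\delta(Q)<1$. This gives $\delta(Q)\le2\delta(P)-1<\delta(P)$, a contradiction. Hence $\gamma\in P$ and $Q=P$. ∎

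### 5.2. Symmetric partitions

Call a partition of a subgroup $\Gamma\le\hat A$ *admissible* if its blocks are symmetric and one block contains all the real characters of $\Gamma$.

The components of $M_{\mathbb R}$ partition $\hat A$ into symmetric sets. Merge those that contain real characters into a single block $\Omega_0$, and call the resulting admissible partition $\mathcal P_S$. Proposition 4.2 and the subadditivity of $r$ give, for every group $A$,

$$\rho_{\mathbb R}(S)\ \ge\ r(\Omega_0)+\sum_{\Omega\in\mathcal P_S,\ \Omega\neq\Omega_0}\big(r(\Omega)-1\big)\ =\ 1+\sum_{\Omega\in\mathcal P_S}\big(r(\Omega)-1\big). \tag{5.3}$$

**Proposition 5.2.** *Suppose that $A$ has no element of order $4$. For every subgroup $\Gamma\le\hat A$ and every admissible partition $\mathcal P$ of $\Gamma$,*

$$\sum_{\Omega\in\mathcal P}\big(r(\Omega)-1\big)\ \ge\ \frac{\mu(\Gamma)-1}{2}. \tag{5.4}$$

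*Proof.* We use induction on $|\Gamma|$. Put

$$\alpha=\frac{\mu(\Gamma)-1}{2|\Gamma|},\qquad\delta(\Omega)=r(\Omega)-\alpha|\Omega|.$$

By (4.5), every non-empty $\Omega\subset\Gamma$ satisfies

$$2r(\Omega)-1\ge\mu(\Omega)>2\alpha|\Omega|. \tag{5.5}$$

Thus $\delta(\Omega)>\frac12$. Also $\delta(\Gamma)\ge1$, since $2r(\Gamma)-1\ge\mu(\Gamma)$.

We may assume that $\mathcal P$ minimizes the left side of (5.4), and has the fewest blocks among the minimizers. Let $\Omega_0$ be the block containing the real characters. We claim that every other block has $\delta\ge1$.

Suppose that a block $\Omega_1\ne\Omega_0$ has $\delta(\Omega_1)<1$, and take $\chi\in\Omega_1$. Lemma 5.1, applied to $\chi$ and $-\chi$, gives a subgroup $C\le\Gamma$ with $2\chi\in C$ and $\delta(C)<1$. In particular, $C\ne\Gamma$. By (5.5), $\mu(C)>2\alpha|C|>2r(C)-2$, and hence

$$\mu(C)=2r(C)-1. \tag{5.6}$$

The order of $\chi$ is $n$ or $2n$ for some odd $n$. The character $\eta=n\chi$ is therefore real, and it lies in the coset $Q=\chi+C$. Let $\Omega_0,\Omega_1,\dots,\Omega_k$ be the blocks that meet $Q$. The sets $(\Omega_i\cap Q)-\eta$ form an admissible partition of $C$, because translation by $\eta$ commutes with negation and permutes the real characters. The induction hypothesis, together with (4.1) and (5.6), gives

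$$\sum_{i=0}^k\big(r(\Omega_i\cap Q)-1\big)\ge r(Q)-1.$$

Let $\Omega'=\Omega_0\cup\dots\cup\Omega_k$. Adding the blocks to $Q$ one at a time and using submodularity, we get

$$r(\Omega')-1\ \le\ r(Q)-1+\sum_{i=0}^k\big(r(\Omega_i)-r(\Omega_i\cap Q)\big)\ \le\ \sum_{i=0}^k\big(r(\Omega_i)-1\big).$$

Replacing these blocks by $\Omega'$ gives an admissible partition with fewer blocks and no larger sum. This contradiction proves the claim.

Since $\delta(\Omega_0)>\frac12$, we conclude that

$$2\sum_{\Omega\in\mathcal P}\big(r(\Omega)-1\big)=\mu(\Gamma)-1+2\sum_{\Omega\in\mathcal P}\big(\delta(\Omega)-1\big)>\mu(\Gamma)-2.$$

The left side is an integer, so (5.4) follows. ∎

### 5.3. Proofs of the main results

*Proof of Theorem 2.2(2).* If $4\nmid N$, then $A$ has no element of order $4$. By (5.3) and Proposition 5.2 with $\Gamma=\hat A$, we have $\rho_{\mathbb R}(S)\ge(\kappa(S)+1)/2$. Being an integer, $\rho_{\mathbb R}(S)$ is at least $\lfloor\kappa(S)/2\rfloor+1$. Proposition 4.3 gives the reverse inequality. ∎

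*Proof of the last assertion of Theorem 2.2.* In the stated cases, both inequalities in (4.2) are equalities for an optimal $H$. By Lemma 4.1 with $T=S+H$, the set

$$Y=\{y\in L_{S+H}:a_y=a_x\}$$

is a compact manifold of dimension $\dim G_H$. For generic $x$ the transform $\hat x$ has no zeros, so $G_H$ acts freely on $Y$. Its orbits are therefore open in $Y$, and by compactness there are finitely many. ∎

*Proof of Theorem 2.1.* Statement 2 says that $\rho_{\mathbb R}(S)=K$. If it holds, Lemma 4.1 applied to every $K$-element set $T$ gives statement 1. If it fails, Lemma 4.1 with $T=S$ shows that a generic $x$ lies on a manifold of solutions of positive dimension. Thus statements 1 and 2 are equivalent on every group.

If $4\nmid N$, Theorem 2.2 shows that $\rho_{\mathbb R}(S)=K$ exactly when $\kappa(S)\ge2K-2$. This is statement 3. ∎

## 6. Higher dimensional auto-correlations

Let $A=\mathbb Z_{N_1}\times\dots\times\mathbb Z_{N_d}$. Theorem 2.2 gives the exact answer for real signals when $4\nmid N_1\cdots N_d$. If we assume only that no side is divisible by $4$, then (4.2), (5.3) and Proposition 5.2 still give

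$$\frac{\kappa(S)+1}{2}\le\rho_{\mathbb R}(S)\le\frac{\kappa(S)+2^d}{2}.$$

In particular, (2.1) remains sufficient for finiteness on such grids. For arbitrary sides we apply Lemma 5.1 directly.

*Proof of Theorem 2.3.* Put $\alpha=(K-1)/N$ and $\delta(\Omega)=r(\Omega)-\alpha|\Omega|$. By (2.2) and $N\ge2K-2$, we have $\kappa(S)\ge2K-2$. Hence (4.5) gives $\delta(\Omega)\ge\frac12$ for all non-empty $\Omega\subset\hat A$.

For a non-trivial subgroup $C=H^\perp$, (4.1) and (2.2) give

$$\delta(C)=\frac{|S+H|-K+1}{|H|}\ge1.$$

By Lemma 5.1, every set with at least two elements has $\delta\ge1$. This applies to every block of $\mathcal P_S$ other than $\Omega_0$. Therefore (5.3) yields

$$\rho_{\mathbb R}(S)\ge\alpha N+\delta(\Omega_0)\ge K-\tfrac12.$$

Thus $\rho_{\mathbb R}(S)=K$, which gives statements 1 and 2 of Theorem 2.1. The probability estimate is proved in Appendix B. ∎

On general groups, the best of the bounds (4.2) need not be attained for real signals.

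**Example 6.1.** Let $A=\mathbb Z_4\times\mathbb Z_2$ and $S=A\setminus2A$, so $K=6$. The group $G_H$ has positive dimension only if $H\cong\mathbb Z_4$ or $H=A$. For these subgroups (4.2) gives the bounds $7$ and $6$, so no subgroup gives a bound below $6$.

However, the Fourier coefficients at the four real characters depend only on the sums of $x$ over the three cosets of $2A$ in $S$. The other characters give two intensities. Hence $\rho_{\mathbb R}(S)\le5$.

## Appendix A. Proof of Proposition 4.2

At a point $x\in V$ where none of the forms vanishes, put $p_i=\ell_i/\ell_i(x)$ and $q_i=m_i/m_i(x)$. For $\epsilon=\pm1$, the form $p_i+\epsilon q_i$ is the differential at $x$ of $\phi_i=\log\ell_i+\epsilon\log m_i$.

Choose $x$ generic, so that for both signs every subfamily of these forms has its maximal rank. Let $M^\epsilon$ be the resulting matroid. Then $M^+$ is the matroid of the products $\ell_im_i$, and $M^-$ is that of the quotients $\ell_i/m_i$.

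*Step 1: differentiating a relation.* Let $I$ be a circuit of $M^\epsilon$. It carries a relation $\sum_{i\in I}\lambda_i(p_i+\epsilon q_i)=0$, unique up to scale, with all $\lambda_i\ne0$. Suppose that $v\in V$ is annihilated by $p_i+\epsilon q_i$ for all $i\in I$. We claim that

$$\sum_{i\in I}\lambda_i\,p_i(v)\,(p_i-q_i)=0. \tag{A.1}$$

Normalize one coefficient to be $1$. The $\lambda_i$ then extend to holomorphic functions near $x$ with $\sum\lambda_i\,d\phi_i=0$. Evaluate this identity on the fixed vector $v$, and differentiate at $x$ in an arbitrary direction $u$. The terms containing derivatives of the $\lambda_i$ vanish, because $d\phi_i(v)=0$ at $x$. What remains is

$$\sum_{i\in I}\lambda_i\big(p_i(v)p_i(u)+\epsilon\,q_i(v)q_i(u)\big)=0.$$

Substituting $\epsilon q_i(v)=-p_i(v)$ gives (A.1).

*Step 2: a circuit $I$ of $M^-$ has $d(I)=|I|$.* Let $v$ be annihilated by all $p_i-q_i$, $i\in I$. By (A.1) and the uniqueness of the relation, $p_i(v)=q_i(v)=c$ for some $c$ independent of $i$. Thus $v-cx$ is annihilated by all $\ell_i,m_i$ with $i\in I$.

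The vector $x$ is annihilated by every $p_i-q_i$, but by no $\ell_i$. Hence the forms $p_i-q_i$, $i\in I$, have rank $d(I)-1$. As $I$ is a circuit, this rank is also $|I|-1$.

*Step 3: circuits of $M^+$.* Let $I$ be a circuit of $M^+$, and let $v$ be annihilated by all $p_i+q_i$, $i\in I$. We claim that the numbers $p_i(v)$, $i\in I$, are either all zero or all non-zero.

Otherwise, $\{i\in I:p_i(v)\ne0\}$ is a non-empty proper subset of $I$. By (A.1) it is dependent in $M^-$, so it contains a circuit $I'$ of $M^-$. As a proper subset of $I$, the set $I'$ is independent in $M^+$. By Step 2, the forms $p_i+q_i$, $i\in I'$, are therefore a basis of $\operatorname{span}\{\ell_i,m_i:i\in I'\}$. They annihilate $v$, so $p_i(v)=0$ for $i\in I'$, a contradiction.

*Step 4: connected sets.* Let $I$ be connected in $M^+$. Let $Z$ be the common kernel of the $p_i+q_i$, $i\in I$, and let $Z_0\subset Z$ be the common kernel of the $\ell_i,m_i$, $i\in I$. The rank of $I$ is $d(I)-\dim(Z/Z_0)$.

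Fix any $j\in I$, and let $v\in Z$ satisfy $p_j(v)=0$. Every other element of $I$ lies in a circuit inside $I$ through $j$. By Step 3, $p_i(v)=0$ for all $i\in I$, and so $v\in Z_0$. Hence $\dim(Z/Z_0)\le1$.

If $\ell_j$ and $m_j$ are proportional, then $p_j=q_j$, so $p_j$ vanishes on all of $Z$. In that case $Z=Z_0$. ∎

## Appendix B. Density of nearly periodic supports

We prove the probability estimate in Theorem 2.3. Every subgroup of $A$ is generated by $d$ elements, so there are at most $N^d$ subgroups. The trivial subgroup always satisfies (2.2). It therefore suffices to show that a fixed subgroup $H$ of order $h\ge2$ and index $n\ge2$ violates (2.2) with probability at most $5(0.95)^K$.

A violation means that $S$ meets exactly $j$ cosets of $H$, where $K\le jh\le K+h-2$. This forces $j=\lceil K/h\rceil$. Since $K\le nh/2+1$, it also gives $j<n/2+1$, and hence $j/n\le2/3$.

If $h\ge4$, then $j\le K/4+1$, and the probability is at most

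$$\binom nj\Big(\frac jn\Big)^K\le e^j\Big(\frac23\Big)^{K-j}\le\frac{3e}{2}\left[\frac23\Big(\frac{3e}2\Big)^{1/4}\right]^K\le5(0.95)^K.$$

If $h$ is $2$ or $3$, then $S$ omits at most one point of $S+H$. There are at most $(K+1)\binom nj$ such sets, while Vandermonde's identity gives $\binom NK\ge\binom nj^2$. Since $j\ge K/3$ and $\binom nj\ge(n/j)^j$, the probability is at most

$$(K+1)(2/3)^{K/3}\le5(0.95)^K.$$

This completes the proof. ∎
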